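# The Limits of Multi-task Ancestral State Reconstruction under the Two-State Symmetric Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ho, Dinh and Nguyen proposed reconstructing the ancestral states of several Brownian traits jointly, and suggested extending the idea to the two-state model. We determine how much such an extension can gain when $m$ binary traits evolve on a known tree, may change simultaneously, and have known rates that do not depend on their current states. For fixed $m$ and any sequence of trees, a trait of rate $r$ is reconstructible under the most favorable dependence between the traits if and only if a single trait of rate $r/m$ is. If the traits have equal rates and all must be reconstructed, the gain in rate is at most $1+(m-1)\bar c$, where $\bar c$ is the average correlation between their numbers of changes. This bound is attained by some model whenever it is an odd integer coprime to $m$. On a fixed tree with a fixed rate, the smallest mean squared error for one trait at a node of degree three, over all such models, is $2^{-(1+o(1))\sqrt{m\log_2 m}}$ as $m\to\infty$.

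**Keywords:** ancestral state reconstruction, multi-task learning, two-state model, reconstruction threshold

## 1. Introduction

The traits of living species carry information about the traits of their ancestors, but this information decays with time. For a binary trait on a deep phylogenetic tree, there is typically a critical rate of change beyond which no method does appreciably better than guessing (Evans et al., 2000). Since traits are usually recorded together and need not evolve independently, it is natural to ask how much of the lost information other traits can restore.

Ho et al. (2019) studied this *multi-task* problem under the Brownian motion (BM) model. They showed that a regularized maximum likelihood (ML) method lowers the mean squared error (MSE) of every trait, provided the regularizer parameter lies in a range that depends on the unknown ancestral states. Under BM, this gain cannot be made uniform. Each ML estimator is the usual estimator of a coordinate of a normal mean, which is minimax (Lehmann & Casella, 1998, Chapter 5). Hence no number of correlated Brownian traits lowers its worst-case MSE.

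In this paper, we consider the two-state model, which Ho et al. (2019) proposed as a further application that their Gaussian arguments do not readily cover. Here other traits can lower the worst-case MSE. We ask by how much, optimizing over both the estimator and the dependence between the traits.

Coevolution has been used to improve reconstructions in particular models (Tuller et al., 2010; Rodríguez Horta et al., 2021). Exact thresholds, however, are known for few models. For one symmetric binary trait, the threshold on general trees is due to Evans et al. (2000). Pemantle & Peres (2010) settled the critical case when edge lengths are bounded above and below. Recent preprints (OpenAI, 2026a,b) treat the ferromagnetic four-state Potts model, which is one particular way of coupling two binary traits. With more states, reconstruction can be possible beyond the Kesten–Stigum eigenvalue bound (Mossel, 2001; Sly, 2011), so eigenvalues alone do not answer our question. Gu & Polyanskiy (2023) give a general condition under which the *entire* root state is forgotten. It does not apply when some combination of the traits evolves slowly, a case that we must allow.

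In summary, we make three contributions for binary traits whose changes, single or simultaneous, occur at state-independent rates. First, the best possible use of $m$ traits multiplies the critical rate by exactly $m$. This holds on every sequence of trees, with arbitrary edge lengths, and includes the critical case. Second, when all traits have the same rate and all must be reconstructed, we bound the gain by their correlations and attain the bound for an infinite family of parameters. Third, on a fixed tree, we find the exact exponent of the optimal error at a node of degree three as $m$ grows, and the limiting error at a bifurcating root. To our knowledge, these limits have not been determined before.

## 2. Ancestral State Reconstruction under the Two-State Model

Let $T$ be a finite rooted tree with positive edge lengths, in which every internal node has at least two children. For leaves $i$ and $j$, let $v_{ij}$ be the distance from the root $\rho$ to their most recent common ancestor.

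A two-state symmetric trait of rate $s>0$ has a uniformly distributed sign $\mu\in\{-1,1\}$ at the root. It changes sign at the points of a Poisson process of rate $s$ on the edges. The posterior mean of $\mu$ given the leaves minimizes the MSE, and we call one minus this minimal MSE the *accuracy*. An accuracy of zero means that the leaves are uninformative.

Under BM, the ML estimator has precision proportional to $\mathbf 1^\top\mathbf V^{-1}\mathbf 1$, where $\mathbf V=[v_{ij}]$. The corresponding quantity here is

$$C_s(T)=\mathbf 1^\top\mathbf W_s^{-1}\mathbf 1,\qquad \mathbf W_s=\big[e^{4sv_{ij}}-1\big]_{i,j}. \tag{2.1}$$

Let $T_w$ be the subtree at a child $w$ of the root, and let $t_w$ be the length of the edge above $w$. The matrix $\mathbf W_s$ is block diagonal, with blocks $e^{4st_w}\mathbf W_s(T_w)+(e^{4st_w}-1)\mathbf 1\mathbf 1^\top$. By induction, it is positive definite. Applying $(\mathbf 1^\top\mathbf W^{-1}\mathbf 1)^{-1}=\min\{\mathbf a^\top\mathbf W\mathbf a:\mathbf 1^\top\mathbf a=1\}$ to each block gives

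$$C_s(T)=\sum_w F_{t_w}\big(C_s(T_w)\big),\qquad F_t(y)=\frac{y}{e^{4st}+(e^{4st}-1)y}. \tag{2.2}$$

Here $C_s=\infty$ for a single leaf, and $F_t(\infty)=(e^{4st}-1)^{-1}$. The function $F_t$ is increasing and concave.

Let $\sigma_i$ be the sign at leaf $i$. Given $\mu$, the vector $(e^{2sv_{ii}}\sigma_i)_i$ has mean $\mu\mathbf 1$ and covariance $\mathbf W_s$. The generalized least squares estimator of $\mu$ is therefore unbiased with variance $1/C_s(T)$. After multiplication by $C_s(T)/(1+C_s(T))$, its MSE is $1/(1+C_s(T))$. This gives the bound of Evans et al. (2000):

$$\text{accuracy}\ \ge\ \frac{C_s(T)}{1+C_s(T)}. \tag{2.3}$$

## 3. Multi-task Ancestral State Reconstruction

We record $m$ binary traits at a node $u$ as a vector $X_u\in\mathbb F_2^m$. An *$m$-trait model* is a function $\nu:\mathbb F_2^m\to[0,\infty)$ with $\nu(0)=0$. Events of type $z$ occur along the edges as independent Poisson processes of rates $\nu(z)$. Such an event adds $z$ to the state, so it changes exactly the traits $k$ with $z_k=1$. These models are the random walks on $\mathbb F_2^m$. Like the multivariate BM, they have increments that do not depend on the current state.

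On its own, trait $k$ follows the model of section 2. Its rate, and the correlation between the numbers of changes of traits $k$ and $l$ on an edge (for $r_k,r_l>0$), are

$$r_k=\sum_z\nu(z)z_k,\qquad c_{kl}=\frac{1}{\sqrt{r_kr_l}}\sum_z\nu(z)z_kz_l. \tag{3.1}$$

Let $X_\rho$ be uniform, let $\mathbf Y$ be the states of all traits at all leaves, and put $\mu_k=(-1)^{X_{\rho,k}}$. The best multi-task estimator is $\hat\mu_k=\mathbb E[\mu_k\mid\mathbf Y]$, with accuracy

$$A_k(T,\nu)=1-\mathrm{MSE}(\hat\mu_k)=\mathbb E\,\hat\mu_k^2 .$$

Adding a fixed vector $x$ to the root and to all leaves multiplies both $\mu_k$ and $\hat\mu_k$ by $(-1)^{x_k}$. Thus $\hat\mu_k$ has the same MSE for every root state, and $1-A_k$ is also the minimax MSE. In particular, the gains below require no knowledge of the ancestral states.

### 3.1. One Trait of Interest

Suppose that we want the ancestral state of trait 1, whose rate is given, while the other traits are arbitrary. The following theorem is proved in Appendix A.

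**Theorem 3.1.** *Let $m\ge1$ and $r>0$. For every tree $T$ and every $m$-trait model $\nu$ with $r_1=r$,*

$$A_1(T,\nu)\le 6m\,C_{r/m}(T). \tag{3.2}$$

*Conversely, there is an $m$-trait model $\nu^*$ with $r_1=r$ such that, for every tree $T$,*

$$A_1(T,\nu^*)\ge\left(\frac{C_{r/m}(T)}{1+C_{r/m}(T)}\right)^{m}. \tag{3.3}$$

Call a trait *reconstructible* on a sequence of trees $(T_n)$ if its accuracy has a positive lower limit.

**Corollary 3.1.** *Fix $m\ge1$, $r>0$ and any sequence of trees. There is an $m$-trait model under which a trait of rate $r$ is reconstructible if and only if a single trait of rate $r/m$ is reconstructible. The same holds if the model may vary with the tree.*

Indeed, by Theorem 3.1, applied once as stated and once to a single trait of rate $r/m$, each condition is equivalent to $\liminf_n C_{r/m}(T_n)>0$.

The model $\nu^*$ is simple: it divides the changes of trait 1 into $m$ types that the other traits tell apart. The main content of the theorem is (3.2). Although a model can use $2^m-1$ event types, none has a better threshold than $\nu^*$.

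### 3.2. All Traits Simultaneously

Ho et al. (2019) require an improvement for every trait, and their bound involves the sum of all correlations. The same sum limits the gain here. Denote

$$g(\nu)=\frac1m\sum_{k,l}c_{kl}=1+(m-1)\bar c,$$

where $\bar c$ is the average correlation between distinct traits. The following theorem is proved in Appendix B.

**Theorem 3.2.** *For every tree $T$ and every $m$-trait model $\nu$ in which all traits have rate $r>0$,*

$$\min_k A_k(T,\nu)\le 6m\,C_{r/g(\nu)}(T). \tag{3.4}$$

*Conversely, let $g\le m$ be a positive odd integer coprime to $m$. There is an $m$-trait model $\nu$ with all rates equal to $r$ and $g(\nu)=g$ such that, for every tree $T$,*

$$\min_k A_k(T,\nu)\ge\left(\frac{C_{r/g}(T)}{1+C_{r/g}(T)}\right)^{g}. \tag{3.5}$$

So all traits can be reconstructible only if a single trait of rate $r/g(\nu)$ is. For the models in (3.5), this condition is also sufficient.

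### 3.3. Many Traits on a Fixed Tree

We now fix the tree and the rate of trait 1, and let the number of traits grow. Denote

$$\mathrm{MSE}^*_m=\inf\{1-A_1(T,\nu):\ \nu\text{ is an $m$-trait model with }r_1=r\}.$$

The following theorem is proved in Appendix C.

**Theorem 3.3.** *Fix $T$ and $r>0$, and let $m\to\infty$.*

*(a) If the root has exactly three children, then*

$$\mathrm{MSE}^*_m=2^{-(1+o(1))\sqrt{m\log_2m}} .$$

*(b) If the root has exactly two children, at distances $t_1$ and $t_2$, then*

$$0\le \mathrm{MSE}^*_m-\left(1-e^{-4rt_1t_2/(t_1+t_2)}\right)\le 2^{-(1+o(1))\sqrt{m\log_2m}},$$

*and the first inequality holds for every $m$.*

We remark that the leading term of the exponent in (a) depends on neither the tree nor the rate. Our models are reversible, so the tree can be re-rooted, as in Ho et al. (2019). Part (a) therefore applies to every internal node of a binary tree other than its root.

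## 4. Examples

Consider balanced binary trees with all edge lengths equal to $t$. By (2.2), the value $R_h=1/C_s$ at depth $h$ satisfies $R_0=0$ and

$$R_{h+1}=\tfrac12\big(e^{4st}R_h+e^{4st}-1\big).$$

This sequence is bounded exactly when $e^{4st}<2$, and then $C_s/(1+C_s)\ge2-e^{4st}$ at every depth. Thus $m$ traits can make a trait of rate $r$ reconstructible exactly when

$$rt<\frac{m\ln2}{4},$$

and in that case $A_1(T,\nu^*)\ge(2-e^{4rt/m})^m$.

For instance, take $rt=1/4$. The accuracy from one trait tends to zero with the depth. Under $\nu^*$, it stays above $0.12$ with two traits and above $0.32$ with ten. By Theorem 3.3(b), no number of traits raises it above $e^{-1/2}<0.61$.

Every auxiliary trait can be indispensable. Suppose that $(m-1)\ln2\le4rt<m\ln2$. Then trait 1 is reconstructible under $\nu^*$. Deleting any one of the other traits leaves an $(m-1)$-trait model, under which its accuracy tends to zero by (3.2).

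Finally, a small average correlation can give a large gain. With $m=101$ and $g=11$, the model of Theorem 3.2 has $\bar c=0.1$ and multiplies the critical rate for reconstructing all traits by 11.

## 5. Discussion and Conclusion

Under BM, additional traits do not lower the worst-case error of ancestral state reconstruction. Under the two-state symmetric model, they can multiply the critical rate by the number of traits, and by no more. They can also make the error at a node of degree three decay faster than any power of $m$, though not exponentially.

Our impossibility results hold for all estimators, even when the model is known. They assume state-independent event rates, and so do not cover models in which the state of one trait affects the rates of another. Our constructions are extremal examples. We do not claim that real traits follow them, or that a regularized sum of single-trait likelihoods attains their accuracy.

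Two cases remain open: the best gain in Theorem 3.2 for other values of $g$, and the exact exponent in Theorem 3.3 for a root with four or more children.

## Appendix A. Proof of Theorem 3.1

We write $H$ for entropy and $I$ for mutual information, both with natural logarithms, and $\nu(B)=\sum_{z\in B}\nu(z)$. A sign with mean $\xi$ has entropy $\ln2-\psi(\xi)$, where

$$\psi(\xi)=\frac{1+\xi}2\ln(1+\xi)+\frac{1-\xi}2\ln(1-\xi)=\sum_{n\ge1}\frac{\xi^{2n}}{2n(2n-1)}\ \ge\ \frac{\xi^2}{2}.$$

Since $\psi(1)-1/2=\ln2-1/2<1/5$, we also have $\psi(\xi)\le\xi^2/2+\xi^4/5$. Hence, for $|\xi|<1$,

$$\frac{\xi\operatorname{artanh}\xi}{2}-\psi(\xi)=\sum_{n\ge2}\frac{(n-1)\xi^{2n}}{2n(2n-1)}\ge\frac{\xi^4}{12}+\frac{\xi^6}{15}+\frac{\xi^8}{75}\ge\frac{\psi(\xi)^2}{3}. \tag{A.1}$$

We first treat models whose events are not concentrated on any proper subspace. We then find such a model inside an arbitrary one.

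**Lemma A.1.** *Let $s>0$, and let $\nu$ be a model on an $\mathbb F_2$-vector space $U$ of dimension $d\ge1$. Suppose that*

$$\nu(U\setminus K)\ge s\,(d-\dim K)\quad\text{for every subspace }K\subseteq U. \tag{A.2}$$

*Then $I(X_\rho;\mathbf Y)\le3d\,C_s(T)$ for every tree $T$.*

The proof draws on several known ideas. Step 1 uses the greedy algorithm for matroids (Edmonds, 1971). Step 2 is a weak explicit form of the nonlinear log-Sobolev inequality on the cube (Polyanskiy & Samorodnitsky, 2019), and Gu & Polyanskiy (2023) applied inequalities of this kind to reconstruction. Step 3 uses subadditivity of information as in Evans et al. (2000), and a concave recursion as in Pemantle & Peres (2010).

*Proof.* Let $p_t$ be the law of the walk at time $t$, started from an arbitrary law $p_0$, and put $D(p)=d\ln2-H(p)$. By (A.2), the support of $\nu$ spans $U$, so $p_t$ is strictly positive for $t>0$. Differentiating gives

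$$-\frac{\mathrm d}{\mathrm dt}D(p_t)=\sum_z\nu(z)J_z,\qquad J_z=\frac12\sum_x\big(p_t(x)-p_t(x+z)\big)\ln\frac{p_t(x)}{p_t(x+z)}\ge0 .$$

*Step 1: choosing a basis.* Fix $t>0$ and let $K_0=\{0\}$. For $j=1,\dots,d$, let $b_j$ minimize $J_z$ over $z\in U\setminus K_{j-1}$, and let $K_j$ be the span of $b_1,\dots,b_j$. The numbers $\Delta_1=J_{b_1}$ and $\Delta_j=J_{b_j}-J_{b_{j-1}}$, for $j\ge2$, are non-negative. If $z\in K_j\setminus K_{j-1}$, then $J_z\ge J_{b_j}=\Delta_1+\dots+\Delta_j$. Therefore, by (A.2),

$$\sum_z\nu(z)J_z\ \ge\ \sum_{j=1}^d\Delta_j\,\nu(U\setminus K_{j-1})\ \ge\ s\sum_{j=1}^d(d-j+1)\Delta_j\ =\ s\sum_{j=1}^dJ_{b_j}. \tag{A.3}$$

*Step 2: loss of information along an edge.* Write a sample from $p_t$ in the basis $b_1,\dots,b_d$. Let $\xi_j$ be the conditional mean of the sign of its $j$-th coordinate, given the other coordinates. Summing over the pairs $\{x,x+b_j\}$ and using (A.1), we get

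$$J_{b_j}=\mathbb E[2\xi_j\operatorname{artanh}\xi_j]\ge4\,\mathbb E\big[\psi(\xi_j)+\psi(\xi_j)^2/3\big].$$

By the chain rule, and because conditioning reduces entropy, $H(p_t)\ge\sum_j(\ln2-\mathbb E\psi(\xi_j))$. That is, $\sum_j\mathbb E\psi(\xi_j)\ge D(p_t)$. The Cauchy–Schwarz inequality then gives $\sum_j\mathbb E[\psi(\xi_j)^2]\ge D(p_t)^2/d$.

Together with (A.3), this shows that $y(t)=D(p_t)/(3d)$ satisfies

$$y'\le-4s\,y(1+y)\qquad\text{for all }t>0 .$$

The basis depends on $t$, but this inequality does not involve it. While $y>0$, the inequality reads $(1+1/y)'\ge4s(1+1/y)$. Integrating, we obtain

$$\frac{D(p_t)}{3d}\le F_t\!\left(\frac{D(p_0)}{3d}\right), \tag{A.4}$$

which also holds trivially if $D(p_t)=0$.

*Step 3: induction on the tree.* Let $\mathbf Y_u$ be the leaf states below a node $u$, and put $y_u=I(X_u;\mathbf Y_u)/(3d)$. Let $w$ be a child of $u$. Since $X_u$ is uniform, the increment $X_u+X_w$ is independent of $(X_w,\mathbf Y_w)$. So if $p_0$ is the posterior law of $X_w$ given $\mathbf Y_w$, then $p_{t_w}$ is the posterior law of $X_u$ given $\mathbf Y_w$. Taking expectations in (A.4) and using concavity gives

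$$I(X_u;\mathbf Y_w)\le3d\,F_{t_w}(y_w).$$

The vectors $\mathbf Y_w$ for the different children are independent given $X_u$. Hence $I(X_u;\mathbf Y_u)\le\sum_wI(X_u;\mathbf Y_w)$, and so $y_u\le\sum_wF_{t_w}(y_w)$. Comparing with (2.2), induction from the leaves gives $y_u\le C_s(T_u)$ for all $u$. ∎

**Lemma A.2.** *Let $\nu$ be an $m$-trait model, let $\mathcal S$ be a set of traits, and let $s>0$. If the events that change at least one trait in $\mathcal S$ have total rate at least $ms$, then*

$$\min_{k\in\mathcal S}A_k(T,\nu)\le6m\,C_s(T).$$

*Proof.* Let $\nu_{\mathcal S}$ be the restriction of $\nu$ to these events. Choose a nonzero subspace $U$ that maximizes $\nu_{\mathcal S}(U)-s\dim U$ among nonzero subspaces. The whole space gives a non-negative value and the zero subspace gives zero, so $U$ is a maximizer among all subspaces. For every subspace $K\subseteq U$, it follows that

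$$\nu(U\setminus K)\ge\nu_{\mathcal S}(U)-\nu_{\mathcal S}(K)\ge s(\dim U-\dim K).$$

Thus the restriction of $\nu$ to $U$ satisfies (A.2). Moreover $\nu_{\mathcal S}(U)\ge s\dim U>0$, so some coordinate $k\in\mathcal S$ is not identically zero on $U$.

Write $X_\rho=X'+X''$, with $X'$ in $U$ and $X''$ in a fixed complement of $U$. The two parts are independent and uniform, and $X'_k$ is a uniform bit. Let $\mathbf Y'$ be the leaf states obtained from $X'$ using only the events with types in $U$. Let $G$ consist of $X''$ and the types and locations of all other events. Then $G$ is independent of $(X',\mathbf Y')$, and $\mathbf Y$ is a function of $(\mathbf Y',G)$.

Put $\xi=\mathbb E[(-1)^{X'_k}\mid\mathbf Y']$, so that $\mathbb E[\mu_k\mid\mathbf Y',G]=(-1)^{X''_k}\xi$. By Jensen's inequality and Lemma A.1,

$$A_k(T,\nu)\le\mathbb E\xi^2\le2\,\mathbb E\psi(\xi)=2I(X'_k;\mathbf Y')\le2I(X';\mathbf Y')\le6m\,C_s(T).\qquad∎$$

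Taking $\mathcal S=\{1\}$ and $s=r/m$ in Lemma A.2 proves (3.2).

For the converse, suppose that $\nu$ gives rate $s$ to each vector of a basis $b_1,\dots,b_m$ of $\mathbb F_2^m$, and rate zero to all other vectors. The coordinates of the state in this basis are independent two-state traits of rate $s$, with independent uniform root states. Observing their leaf values is equivalent to observing $\mathbf Y$.

If trait $k$ is changed by exactly $n_k$ of the basis vectors, then $\mu_k$ is the product of the corresponding $n_k$ root signs. By independence, its posterior mean is the product of their posterior means, and its accuracy is the product of their accuracies. So (2.3) gives

$$r_k=n_ks,\qquad A_k(T,\nu)\ge\left(\frac{C_s(T)}{1+C_s(T)}\right)^{n_k}. \tag{A.5}$$

Define $\nu^*$ by $s=r/m$, $b_1=\mathbf 1$, and $b_j=\mathbf 1+e_j$ for $j\ge2$, where $e_j$ is the $j$-th unit vector. These vectors form a basis, and $n_1=m$. This proves (3.3).

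## Appendix B. Proof of Theorem 3.2

Let $|z|$ be the number of traits changed by an event of type $z$. By (3.1),

$$\sum_z\nu(z)|z|=mr,\qquad\sum_z\nu(z)|z|^2=r\sum_{k,l}c_{kl}=mr\,g(\nu). \tag{B.1}$$

The Cauchy–Schwarz inequality gives $\sum_z\nu(z)\ge mr/g(\nu)$. Applying Lemma A.2 to the set of all traits, with $s=r/g(\nu)$, proves (3.4).

For the converse, index the traits modulo $m$. Give rate $r/g$ to each of the vectors

$$b_j=e_j+e_{j+1}+\dots+e_{j+g-1},\qquad j=1,\dots,m.$$

Suppose that $\sum_j\alpha_jb_j=0$. Adding coordinates $k$ and $k-1$ of this equation gives $\alpha_k=\alpha_{k-g}$ for all $k$. Since $g$ and $m$ are coprime, all the $\alpha_j$ are equal. Since $g$ is odd, they are all zero. So the $b_j$ form a basis.

Each trait is changed by exactly $g$ of these vectors. By (A.5), all traits have rate $r$ and (3.5) holds. Finally, $\sum_z\nu(z)|z|^2=m(r/g)g^2$, so $g(\nu)=g$ by (B.1).

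## Appendix C. Proof of Theorem 3.3

### C.1. Upper bounds

We construct traits that count the events between any two leaves. The count is the rank of a difference of matrices, the distance used in rank-metric codes (Delsarte, 1978).

For large $m$, let $\ell=\lceil\frac12\log_2m\rceil$ and $q=2^\ell\le2\sqrt m$. Let $a$ be the largest integer with $1+\ell a(a+1)/2\le m$. Then

$$a\ell=(1+o(1))\sqrt{2m\ell}=(1+o(1))\sqrt{m\log_2m}.$$

The symmetric $a\times a$ matrices over $\mathbb F_q$ form an $\mathbb F_2$-vector space of dimension $\ell a(a+1)/2$. We use that many traits, other than trait 1, as linear coordinates of such a matrix. Any remaining traits never change. Events occur at total rate $r$. Each event draws an independent uniform vector $v\in\mathbb F_q^a$, changes trait 1, and adds $vv^\top$ to the matrix.

Let $\Omega$ be the event that all vectors drawn on the tree are linearly independent. Their number $N$ is Poisson with mean $rL$, where $L$ is the total edge length. The $i$-th vector lies in the span of the earlier ones with probability at most $q^{i-1-a}$. Summing over $i\le N$ gives

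$$\mathbb P(\Omega^c)\le\mathbb E\,q^{N-a}=q^{-a}e^{rL(q-1)}=2^{-(1+o(1))\sqrt{m\log_2m}} . \tag{C.1}$$

Let $N(u,w)$ be the number of events on the path between nodes $u$ and $w$. The field has characteristic two, so the sum of the matrices at leaves $i$ and $j$ is $\mathbf G\mathbf G^\top$, where the columns of $\mathbf G$ are the vectors drawn on the path between them. On $\Omega$, the map $\mathbf G$ is injective and $\mathbf G^\top$ is surjective, so $\mathbf G\mathbf G^\top$ has rank $N(i,j)$. Thus, on $\Omega$, every $N(i,j)$ can be computed from the data.

If the paths between three leaves $i,j,k$ meet at a node $u$, then

$$N(u,i)=\tfrac12\big(N(i,j)+N(i,k)-N(j,k)\big). \tag{C.2}$$

This count and the value of trait 1 at leaf $i$ determine the value of trait 1 at $u$.

In case (a), the root is such a node. We obtain an estimator with values in $[-1,1]$ that equals $\mu_1$ on $\Omega$. Its MSE is at most $4\mathbb P(\Omega^c)$, which proves the upper bound in (a).

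In case (b), each child $u_1,u_2$ of the root is either a leaf or such a node. On $\Omega$, we therefore recover trait 1 at $u_1$. We also recover

$$N(u_1,u_2)=N(i,j)-N(u_1,i)-N(u_2,j),$$

where $i$ and $j$ are leaves below $u_1$ and $u_2$. The estimator in (C.3) below depends only on these two quantities. So some estimator based on $\mathbf Y$, with values in $[-1,1]$, agrees with it on $\Omega$. Its MSE exceeds that of (C.3) by at most $4\mathbb P(\Omega^c)$. Together with (C.1) and (C.4), this proves the upper bound in (b).

### C.2. Lower bound for two children

Let $\nu$ be any model with $r_1=r$. Reveal $X_{u_1}$, all events below the two children, and the number of events of each type on the two root edges combined. This information determines $\mathbf Y$.

Let $N_0$ be the number of changes of trait 1 on the two root edges. It is Poisson with mean $r(t_1+t_2)$. The state $X_{u_1}$ is independent of all events. So, given the revealed information, each of these $N_0$ changes lies on the first edge independently with probability $t_1/(t_1+t_2)$. The posterior mean of $\mu_1$ is therefore

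$$(-1)^{X_{u_1,1}}\,\theta^{N_0},\qquad\theta=\frac{t_2-t_1}{t_1+t_2}, \tag{C.3}$$

with $0^0=1$. Its MSE is

$$1-\mathbb E\,\theta^{2N_0}=1-e^{-r(t_1+t_2)(1-\theta^2)}=1-e^{-4rt_1t_2/(t_1+t_2)} . \tag{C.4}$$

No estimator based on $\mathbf Y$ does better, which completes (b).

### C.3. Lower bound for three children

Let $\nu$ be any model with $r_1=r$, and let $t_1,t_2,t_3$ be the lengths of the root edges. Reveal the states of the three children, all events below them, and the events on the root edges that do not change trait 1. After subtracting these last events, the only relevant observation is

$$O=(O_1,O_2,O_3)=(X_\rho+B_1,\ X_\rho+B_2,\ X_\rho+B_3).$$

Here the $B_i$ are independent, and $B_i$ is the sum of a Poisson$(rt_i)$ number of independent draws from the law $\pi(z)=\nu(z)z_1/r$.

Let $P_\pm$ be the law of $O$ given $\mu_1=\pm1$. The MSE of the posterior mean based on $O$ is a lower bound for $1-A_1(T,\nu)$. Hence

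$$1-A_1(T,\nu)\ge\sum_o\frac{2P_+(o)P_-(o)}{P_+(o)+P_-(o)}\ge\sum_o\min\{P_+(o),P_-(o)\}. \tag{C.5}$$

Let $Z_1,Z_2,\dots$ be independent with law $\pi$. Put $S_j=Z_1+\dots+Z_j$, with $S_0=0$, and $h_j=H(S_{j+1})-H(S_j)$. For a fixed $j\ge0$, we compare two explanations of the data:

- $Q_+$ is the law of $O$ given that $\mu_1=1$ and the three edges carry $(1,0,j)$ draws.
- $Q_-$ is the law of $O$ given that $\mu_1=-1$ and the three edges carry $(0,1,j+1)$ draws.

Recode $O$ bijectively as $(O_2,\ O_1+O_2,\ O_1+O_3)$. Every draw changes trait 1. So under both laws, the first entry is uniform on $\{x:x_1=0\}$ and independent of the other two. Under $Q_+$, the other two have the joint law of $(Z_{j+1},S_{j+1})$. Under $Q_-$, they have the same marginal laws but are independent. The Kullback–Leibler divergence is therefore

$$\mathrm{KL}(Q_+\|Q_-)=I(Z_{j+1};S_{j+1})=h_j .$$

The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\sum\min\{P,Q\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any two laws $P$ and $Q$.

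The two patterns of counts have probabilities

$$e^{-r(t_1+t_2+t_3)}\,rt_1\frac{(rt_3)^j}{j!}\qquad\text{and}\qquad e^{-r(t_1+t_2+t_3)}\,rt_2\frac{(rt_3)^{j+1}}{(j+1)!}.$$

Both are at least $2\kappa^{j+1}/(j+1)!$, for some $\kappa\in(0,1)$ that depends only on $T$ and $r$. Hence $P_\pm\ge2\kappa^{j+1}Q_\pm/(j+1)!$, and (C.5) gives

$$1-A_1(T,\nu)\ge\frac{\kappa^{j+1}}{(j+1)!}\,e^{-h_j}\qquad\text{for every }j\ge0. \tag{C.6}$$

For any integer $M\ge1$, the entropy increments satisfy $\sum_{j<M}h_j=H(S_M)\le m\ln2$. Take logarithms in (C.6), average over $j=0,\dots,M-1$, and use $(j+1)!\le M^{j+1}$. This gives

$$-\log_2\big(1-A_1(T,\nu)\big)\le\frac mM+\frac{M+1}2\log_2\frac M\kappa .$$

With $M=\lceil2\sqrt{m/\log_2m}\,\rceil$, each term on the right is $(\frac12+o(1))\sqrt{m\log_2m}$. The bound does not depend on $\nu$, which completes the proof of (a).
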